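# How Far from Optimal Is Vector-at-a-Time Elimination? Tight Worst-Case Bounds over All I.I.D. Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification of the best of $n$ Normal arms whose means are drawn independently from a known prior. The vector at a time (VT) rule samples all remaining arms and drops any arm that falls a fixed distance behind the leader. We determine how much any other rule can gain over it. Give the competing rule error probability $\delta$, and give VT its best critical value and error probability $K\delta$, for any fixed $K>1$. The largest ratio of their mean sample sizes, over all priors, has exact order
$$\log\frac1\delta+\frac n{\log n}+\min\Big\{n,\ \sqrt{\frac{n}{\delta\log(1/\delta)}}\Big\},$$
uniformly in $n\ge2$ and small $\delta$. For $K=1$ the ratio is unbounded.

## 1. Introduction and Formulation

Consider $n\ge2$ arms whose means are independent draws from a continuous distribution $F$. Given the means, the observations are independent and Normal with variance $1$. A rule samples adaptively, possibly with randomization, then stops and recommends an arm. Let $N$ be its number of samples and $C$ the event that it recommends the arm with the largest mean. Averaging over the prior, define
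$$N^*(F,\delta)=\inf\{\mathbb E[N]:\ \mathbb P(C)\ge1-\delta\}.$$
This is finite, because a large enough fixed sample meets the constraint.

The VT rule with critical value $c>0$ samples every alive arm once per round. It then eliminates each arm whose sum of observations is more than $c$ below the largest sum among alive arms. It stops when one arm is left. Let $N_{\rm VT}(F,\delta)$ be the same infimum taken over VT rules, where $c$ may be drawn at random in advance.

Rules of this kind go back to [2], [3], [4]. Azizi, Ross and Zhang [1] calibrate VT to a prior through gambler's ruin games and find that it does well in simulations. They describe it as optimal under the prior, but do not compare it with a lower bound. Later work studies $N^*$ itself. For Normal priors, Jang, Komiyama and Yamazaki [5] prove a lower bound of order $1/\delta$ and attain it up to a logarithm, and Huang, Hou and Tan [6] obtain matching bounds. The paper [7] gives a lower bound for every prior, and matching rates in $\delta$ when the prior mass near ties follows a power law. We know of no earlier comparison of VT with the optimum that is uniform in the prior and in the number of arms.

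Write $L=\log(1/\delta)$. Our main result is that, for every $K>1$, all $n\ge2$ and all $\delta\le\delta_0(K)$,
$$\sup_F\frac{N_{\rm VT}(F,K\delta)}{N^*(F,\delta)}\ \asymp\ \rho(n,\delta):=L+\frac n{\log n}+\min\Big\{n,\sqrt{\frac n{\delta L}}\Big\}.\tag{1}$$
Here and through Section 4, the symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $K$, and $\delta\le\delta_0(K)$. Formula (1) has four regimes.

| Number of arms | Worst-case ratio |
|---|---|
| $n\le L$ | $L$ |
| $L\le n\le 1/(\delta L)$ | $n$ |
| $1/(\delta L)\le n\le L/\delta$ | $\sqrt{n/(\delta L)}$ |
| $n\ge L/\delta$ | $n/\log n$ |

Thus with few arms, no prior makes VT lose more than a logarithm, however irregular it is. With many arms, the loss can be almost linear in $n$.

In Section 2 we analyze VT for fixed means. In Section 3 we prove the upper bound in (1), and in Section 4 we construct a prior that attains all three of its terms. That section also shows that the upper bound fails for dependent priors, for Bernoulli arms, and for the critical value certified in [1]. In Section 5 we show that the supremum is infinite when $K=1$. Two proofs are deferred to the appendix.

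## 2. VT Rule, Normal Case

Fix the means $\mu$ and number the arms so that $\mu_1>\dots>\mu_n$. Put $\Delta_i=\mu_1-\mu_i$. Let $N_i$ be the number of samples of arm $i$, and $S_i$ its running sum. As in [1], we imagine that eliminated arms keep producing observations. Let $\tau_i$ be the first round with $|S_1-S_i|>c$, which is the length of the gambler's ruin game between arms $1$ and $i$.

**Lemma 1.** *For VT with critical value $c$,*

*(a) $\mathbb E_\mu[\tau_i]\le2+\min\{8c^2,\,4c/\Delta_i\}$;*

*(b) $\mathbb E_\mu[N]\gtrsim\sum_{i\ge2}\min\{c/\Delta_i,\ c^2/\log n\}$.*

*Proof.* (a) Let $t=\lceil\min\{4c^2,2c/\Delta_i\}\rceil$. Start $S_1-S_i$ anywhere in $[-c,c]$. After $t$ rounds it is Normal, with mean at least $c$ or variance at least $8c^2$. In either case it lies outside $[-c,c]$ with probability at least $1/2$. Hence $\mathbb E_\mu[\tau_i]\le2t$.

(b) Let $t=\lfloor\min\{c/(2\Delta_i),\,c^2/(16\log 4n)\}\rfloor$. For every $j$, the walks $S_j-S_1$ and $S_j-S_i$ have drift at most $\Delta_i$. By the exponential maximal inequality, each exceeds $c$ within $t$ rounds with probability at most $e^{-c^2/(16t)}\le1/(4n)$. So with probability at least $1/2$, arms $1$ and $i$ are both alive after $t$ rounds. Then $N_i\ge t+1$. ∎

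These games say nothing about what happens after the best arm is eliminated. They also overstate the cost when many arms are nearly tied. The next lemma, proved in the appendix, covers both situations.

**Lemma 2.** *For any means (ties allowed), any set of at most $n$ alive arms and any current sums, the expected number of further samples taken by VT is $\lesssim n(1+c^2/\log n)$.*

While arm $1$ is alive, arm $i$ is sampled at most $\tau_i$ times, and arm $1$ is sampled no more often than the other arms together. If arm $1$ is eliminated, we apply Lemma 2 from that round on. This gives
$$\mathbb E_\mu[N]\lesssim n+\sum_{i\ge2}\min\Big\{c^2,\frac c{\Delta_i}\Big\}+\big(1-\mathbb P_\mu(C)\big)\frac{nc^2}{\log n}.\tag{2}$$

For accuracy we use the Normal form of a bound conjectured by Levin and Robbins [4] and proved for Bernoulli arms by Leu and Levin [8]. Normal sums overshoot the boundary, so we include a proof in the appendix.

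**Lemma 3.** *VT satisfies $\mathbb P_\mu(C)\ge\big(\sum_{i=1}^n e^{-c\Delta_i}\big)^{-1}$.*

## 3. Upper Bound for Every Prior

### 3.1 Preliminaries

Relabeling the arms uniformly at random makes any rule symmetric without changing its performance under the prior. Fix a symmetric rule. Let $\varepsilon(\mu)$ be its error probability and $T(\mu)$ its mean sample size at $\mu$. The next lemma is a variant of the permutation lower bound of Simchowitz, Jamieson and Recht [9].

**Lemma 4.** *Suppose $1-\varepsilon(\mu)\ge\frac1{m+1}+\beta$, where $m\ge1$ is an integer and $\beta>0$. Then for $i>m$,*
$$\mathbb E_\mu[N_{i-m+1}+\dots+N_i;\,C]\ge\frac{\beta^3}{2m}\max\{1,\Delta_i^{-2}\}.$$
*Consequently $\sum_{i>m}\max\{1,\Delta_i^{-2}\}\le2m^2\beta^{-3}\,T(\mu)$.*

*Proof.* Let $t=\lfloor\beta^2/(m\Delta_i^2)\rfloor$. Consider the event that arm $1$ is recommended and arms $i-m+1,\dots,i$ receive at most $t$ samples in total. It depends on these $m$ arms only through their first $t$ observations.

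Raise their means to $\mu_1$. The Kullback–Leibler divergence between the two laws of those observations is at most $mt\Delta_i^2/2\le\beta^2/2$. By Pinsker's inequality, the probability of the event changes by at most $\beta/2$. After the change it is at most $1/(m+1)$, by symmetry.

Therefore, with $\mathbb P_\mu$-probability at least $\beta/2$, the event $C$ occurs and these arms receive at least $t+1$ samples. This proves the first claim. Summing over $i$ counts each $N_j$ at most $m$ times, which gives the second. ∎

We now show that VT nearly matches the accuracy of the given rule once $c^2$ is large compared with that rule's sample size.

**Lemma 5.** *For each $\eta\in(0,1]$ there is a constant $\Lambda_\eta$ such that the error probability of VT at $\mu$ is at most*
$$(1+\eta)\,\varepsilon(\mu)+\Lambda_\eta\,T(\mu)/c^2.$$

*Proof.* Since $e^{-x}\le x^{-2}$, Lemma 3 shows that for every $m\ge1$ the error probability of VT is at most
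$$1-\frac1m+\frac1{c^2}\sum_{i>m}\Delta_i^{-2}.$$
Write $\varepsilon=\varepsilon(\mu)$. If $\varepsilon\le1/3$, apply Lemma 4 with $m=1$ and $\beta=1/6$. If $\varepsilon\ge1/(1+\eta)$, there is nothing to prove.

In the remaining case $1-\varepsilon>\eta/2$. Take $\beta=\eta/3$ and $m=\lfloor1/(1-\varepsilon-\beta)\rfloor$, so that $1\le m\le6/\eta$. Lemma 4 applies, and $1-1/m\le\varepsilon+\eta/3\le(1+\eta)\varepsilon$. ∎

For the rest of this section, $\mu$ is the ordered sample from $F$. We suppose that $\mathbb E[\varepsilon(\mu)]\le\delta$ and $M:=\mathbb E[T(\mu)]<\infty$. Let $G=\{\varepsilon(\mu)\le1/3\}$. Markov's inequality and Lemma 4 give
$$\mathbb P(G^c)\le3\delta,\qquad\mathbb E\Big[\sum_{i\ge2}\max\{1,\Delta_i^{-2}\};\,G\Big]\le432M.\tag{3}$$
In particular $n\lesssim M$.

We also use the change of measure inequality [10, Lemma 1]. If a rule stops almost surely under mean vectors $\nu$ and $\nu'$, then for any event $E$ determined when it stops,
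$$\tfrac12\sum_i\mathbb E_\nu[N_i](\nu_i-\nu_i')^2\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big),\tag{4}$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

### 3.2 Two Consequences of Independence

Applying Cauchy–Schwarz to (3) bounds the expected sum of reciprocal gaps on $G$ by order $\sqrt{nM}$. Redrawing the best arm's mean gains a factor of $\sqrt L$.

**Lemma 6.** *If $n\ge L$, then $\mathbb E\big[\sum_{i\ge3}\Delta_i^{-1};\,G\big]\lesssim\sqrt{nM/L}$.*

*Proof.* Draw $\xi$ from $F$, independently of $\mu$, and put $\nu=(\xi,\mu_2,\dots,\mu_n)$. For $i\ge3$, let $\nu^i$ be $\nu$ with its $i$th coordinate replaced by $\mu_1$.

Up to order, $\nu^i$ is $\mu$ with $\mu_i$ replaced by $\xi$. Replacing a uniformly chosen coordinate by $\xi$ preserves the law of the unordered sample. Hence $\sum_{i\ge3}\mathbb E[\varepsilon(\nu^i)]\le n\delta$.

For symmetric $f\ge0$, summing over which of the $n$ original draws is the largest gives
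$$\mathbb E[f(\nu);\,\xi<\mu_1]=n\,\mathbb E\big[f(\mu)(1-F(\mu_1))\big]\le\sqrt{2\,\mathbb E[f(\mu)^2]}.\tag{5}$$
The inequality uses $\mathbb E[(1-F(\mu_1))^2]=2/((n+1)(n+2))$.

Let $\Gamma_i=\{\xi<\mu_1,\ \varepsilon(\nu)\le\sqrt\delta,\ \varepsilon(\nu^i)\le\sqrt\delta\}$. By Markov's inequality, and by (5) with $f$ the indicator of $\{\varepsilon>\sqrt\delta\}$,
$$\sum_{i\ge3}\mathbb P(\Gamma_i^c)\le1+\sqrt2\,n\delta^{1/4}+n\sqrt\delta\lesssim n/L.$$
Cauchy–Schwarz and (3) then give $\sum_{i\ge3}\mathbb E[\Delta_i^{-1};\,G\cap\Gamma_i^c]\lesssim\sqrt{nM/L}$.

On $\Gamma_i$, arm $i$ is best under $\nu^i$ but not under $\nu$. The two vectors differ only in coordinate $i$, by $\Delta_i$. Applying (4) to the event that arm $i$ is recommended gives
$$\tfrac12\,\mathbb E_\nu[N_i]\,\Delta_i^2\ge\mathrm{kl}(\sqrt\delta,1-\sqrt\delta)\ge L/4.$$
By Cauchy–Schwarz,
$$\sum_{i\ge3}I\{\Gamma_i\}\,\Delta_i^{-1}\le I\{\xi<\mu_1\}\sqrt{8nT(\nu)/L}.$$
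By (5) with $f=\sqrt T$, the right side has mean at most $4\sqrt{nM/L}$. ∎

The second consequence concerns order statistics alone. If near-ties for first place are rare at one scale, then gaps at all larger scales are controlled. For $n=2$, the first inequality below also follows from the theorem of Alon and Yuster [11].

**Lemma 7.** *If $x>0$ and $\mathbb P(\Delta_2\le x)\le p\le1/2$, then*
$$\mathbb E[\min\{1,x/\Delta_2\}]\lesssim p\log(1/p),\qquad\mathbb E[\min\{1,x/\Delta_3\}]\lesssim p\quad(n\ge3).$$

*Proof.* The function $h(s)=-F^{-1}(e^{-s/n})/x$ is nondecreasing on $(0,\infty)$. By the usual representation of exponential order statistics, we may write
$$\Delta_2/x=h(X+Y)-h(X),\qquad\Delta_3/x=h(X+Y+Z)-h(X),$$
where $X,Y,Z$ are independent exponentials with rates $1$, $(n-1)/n$ and $(n-2)/n$.

Partition $(0,\infty)$ into *cells*, the maximal intervals on which both $\lfloor s\rfloor$ and $\lfloor h(s)\rfloor$ are constant. Let $q_j$ be the sum of the squared lengths of the cells in $[j,j+1)$. If $X$ and $X+Y$ share a cell, then $\Delta_2\le x$. Their joint density is at least $e^{-j-1}/2$ on $\{j\le s<s'<j+1\}$. Hence
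$$\sum_{j\ge0}e^{-j}q_j\le4ep.\tag{6}$$

Define
$$R(s)=\sup_{0<y\le1}\frac{y}{\max\{1,\,h(s+y)-h(s)\}}\le1.$$
Fix $j$, and list the lengths $\ell_k$ of the cells in $[j,j+2)$ in order. Let $\ell_k^*$ be the largest average of consecutive terms starting at $\ell_k$. The Hardy–Littlewood maximal theorem for sequences [12] states that $\sum(\ell_k^*)^2\le4\sum\ell_k^2$.

Let $s\in[j,j+1)$ lie in cell $k$, and let $y\le1$. The interval $[s,s+y]$ is covered by at most $h(s+y)-h(s)+3$ consecutive cells starting at cell $k$. So $R(s)\le4\ell_k^*$, and
$$\int_j^{j+1}R(s)\,ds\le4\sum_k\ell_k\ell_k^*\le8(q_j+q_{j+1}).$$
With (6), this gives $\mathbb E[R(X)]\lesssim p$.

Write $R=R(X)$ and let $w\ge1$. If $h(X+y)-h(X)\le w$, then $\min\{y,1\}\le wR$. The densities of $Y$ and $Z$ are at most $1$, so
$$\mathbb P(\Delta_2\le wx\mid X)\le\min\{1,wR\},\qquad\mathbb P(\Delta_3\le wx\mid X)\le\min\{1,wR\}^2.$$
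Now use $\min\{1,x/\Delta\}=\int_1^\infty I\{\Delta\le wx\}\,w^{-2}dw$. Given $X$, the two expectations in the lemma are at most $R(1+\log(1/R))$ and $2R$. The first expression is concave and increasing on $[0,1]$, so Jensen's inequality finishes the proof. ∎

### 3.3 Analyzing the VT Rule

**Proposition 1.** *For every continuous $F$ and every $n\ge2$,*
$$N_{\rm VT}(F,K\delta)\lesssim\rho(n,\delta)\,N^*(F,\delta).$$
*A nonrandom critical value $c\asymp\sqrt{N^*(F,\delta)/\delta}$ achieves this.*

*Proof.* By (3), $N^*(F,\delta)>0$. Take a symmetric rule with error at most $\delta$ and mean sample size $M\le2N^*(F,\delta)$. Put
$$\eta=\min\{1,(K-1)/2\},\qquad c^2=\max\{432,\ \Lambda_\eta/\eta\}\,M/\delta.$$
By Lemma 5, VT has error at most $(1+2\eta)\delta\le K\delta$.

To bound its sample size, use (2) on $G$ and Lemma 2 on $G^c$. Since $n\lesssim M$ and $\delta c^2\asymp M$,
$$\mathbb E[N]\lesssim\frac{nM}{\log n}+\mathbb E\Big[\sum_{i\ge2}\min\{c^2,c/\Delta_i\};\,G\Big].$$
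By (3), $\mathbb P(\Delta_2\le1/c)\le3\delta+432M/c^2\le4\delta$. Apply Lemma 7 with $x=1/c$ and $p=4\delta$. The term $i=2$ contributes $\lesssim LM$.

Since $\Delta_i\ge\Delta_3$ for $i\ge3$, the other terms together contribute $\lesssim nM$. This suffices when $n<L$. When $n\ge L$, Lemma 6 also bounds their contribution by order $c\sqrt{nM/L}\asymp M\sqrt{n/(\delta L)}$. ∎

## 4. A Matching Prior

Put $a=n^{-1/2}$ and $D=\max\{1,\sqrt{n\delta\log(n/\delta)}\}$, and fix any $\gamma\in(0,\delta]$. For each arm draw $V\in[0,1]$ with $\mathbb P(V\le v)=v^{3/n}$.

- If $V>(\delta/4)^{1/3}$, the arm is *high* and its mean is $aV$.
- Otherwise it is *low* and its mean is uniform on $[-a(D+\gamma),-aD]$.

Call this prior $F_0$. The largest of the $n$ values of $V$ has distribution function $v^3$. In particular, all arms are low with probability $\delta/4$.

Near-ties between high arms force VT to use a large critical value. It must then pay for that value on every low arm, whereas another rule can screen the low arms out first.

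### 4.1 A Rule with Early Elimination

**Lemma 8.** *$N^*(F_0,\delta)\lesssim n/\delta$, uniformly in $\gamma$.*

*Proof.* **Screening.** Sample each arm $\lceil8\log(4n/\delta)/(aD)^2\rceil$ times, and keep those whose average exceeds $-aD/2$. This takes $\lesssim n/\delta$ samples. With probability at least $1-\delta/4$ it keeps exactly the high arms.

**Elimination.** We use phased elimination as in [13], relaxing the confidence in later phases in the spirit of Lai's boundaries [14]. There are $J=\lceil\log_2(1/(\theta\delta))\rceil$ phases, where $\theta\in(0,1)$ is an absolute constant chosen below.

In phase $r$, take $t_r=12n(J-r+1)4^r$ new samples from each surviving arm. Discard the arms whose new average is more than $a2^{-r}$ below the largest one. Stop when at most one arm remains, or after phase $J$, and recommend any survivor (any arm if there is none).

A difference of two averages in phase $r$ exceeds its mean by $a2^{-r}$ with probability at most $\eta_r=e^{-3(J-r+1)}\le1/16$.

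Let $\phi(y)$ be the expected number of high non-best arms with gap at most $ay$. Condition on the largest $V$ being $v$. If $v>2y$, the conditional mean of this number is at most
$$n\big(1-(1-y/v)^{3/n}\big)\le6y/v.$$
For every $v$ it is at most $n(1-(\delta/4)^{1/n})\le\log(4/\delta)$. Integrating against $3v^2dv$ gives $\phi(y)\lesssim y+Ly^3$.

Let $A_r$ be the expected number of non-best arms that survive $r-1$ phases together with the best arm. We count these only on the event that a high arm exists and the screening is correct. Then $A_1\lesssim L$ and $A_{r+1}\le\phi(2^{1-r})+A_r/16$. By induction,
$$A_r\lesssim2^{-r}+L8^{-r}.$$
The probability that this event occurs but the best arm does not end as the only survivor is at most
$$\sum_{r\le J}\eta_rA_r+A_{J+1}\lesssim2^{-J}+L8^{-J}\lesssim\theta\delta.$$
Choose $\theta$ to make this at most $\delta/4$.

**Truncation.** We have found an event of probability at least $1-3\delta/4$ on which the screening is correct and the best arm is the only survivor. Its contribution to the mean number of samples after screening is at most
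$$B:=2\sum_{r\le J}t_rA_r\lesssim n(2^J+LJ)\lesssim n/\delta.$$
Abort the rule, with an arbitrary recommendation, if it asks for more than $4B/\delta$ samples after screening. By Markov's inequality this adds at most $\delta/4$ to the error. The mean number of samples after screening is then at most $B+(3\delta/4)(4B/\delta)=4B$. ∎

### 4.2 Analysis of VT

**Lemma 9.** *Let $0<x\le1/100$ and $c_1=1/(100x)$. If $\Delta_2\le x$ and $c\le c_1$, then VT errs at $\mu$ with probability greater than $1/3$.*

*Consequently, under any prior with $\mathbb P(\Delta_2\le x)\ge6K\delta$, every randomized VT rule with error at most $K\delta$ satisfies*
$$\mathbb E[N]\gtrsim\mathbb E\Big[\sum_{i\ge2}\min\{c_1/\Delta_i,\ c_1^2/\log n\}\Big].\tag{7}$$

*Proof.* If the error at $\mu$ were at most $1/3$, Lemma 4 would give $\mathbb E_\mu[N_2;C]\ge1/(432x^2)$. But $N_2\le\tau_2$ on $C$, and Lemma 1(a) gives $\mathbb E_\mu[\tau_2]\le2+8c^2\le1/(1000x^2)$. This is a contradiction.

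Each $c\le c_1$ therefore has error at least $2K\delta$ under the prior. So the randomized rule uses $c>c_1$ with probability at least $1/2$. Lemma 1(b) gives (7). ∎

**Proposition 2.** *$N_{\rm VT}(F_0,K\delta)\gtrsim\rho(n,\delta)\,N^*(F_0,\delta)$. With Proposition 1, this proves (1).*

*Proof.* Let $y\le1/4$. With probability $7/8$ the largest $V$ has a value $v\ge1/2$. Given such a $v$, another arm has $V\ge v-y$ with probability $1-(1-y/v)^{3(n-1)/n}\ge y$, and that arm is high. Thus
$$\mathbb P(\Delta_2\le ay)\ge7y/8\qquad(0<y\le1/4).\tag{8}$$
So (7) holds with $x=7K\delta a$. For this choice,
$$c_1/a\asymp\delta c_1^2\asymp n/\delta.$$
By Lemma 8, it suffices to show that the right side of (7) is $\gtrsim n/\delta$ times each of the three terms of $\rho$.

*The term $n/\log n$.* With probability $\delta/4$ all arms are low, and then every $\Delta_i\le a\delta\lesssim1/c_1$. This event contributes $\gtrsim\delta nc_1^2/\log n\asymp(n/\delta)(n/\log n)$.

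*The minimum.* If $n>\delta^{-2}$, this term is at most $n^{3/4}\lesssim n/\log n$, so it is already covered. Suppose $n\le\delta^{-2}$. Every gap is at most $3aD$, so the right side of (7) is
$$\gtrsim\frac n\delta\,\min\Big\{\frac nD,\ \frac n{\delta\log n}\Big\}.$$
Here $\delta\log n\le1\le D$ and $\log(n/\delta)\asymp L$. The last minimum therefore equals $n/D\asymp\min\{n,\sqrt{n/(\delta L)}\}$.

*The term $L$.* If $n>L$, the preceding term is at least $L$. If $n\le L$, then (8) gives
$$\mathbb E\Big[\min\Big\{\frac{c_1}{\Delta_2},\frac{c_1^2}{\log n}\Big\}\Big]\ge\int_{4c_1/a}^{c_1^2/\log n}\frac{7c_1}{8as}\,ds=\frac{7c_1}{8a}\log\frac{ac_1}{4\log n}\gtrsim\frac n\delta\,L.\qquad∎$$

**Remark 1 (Choosing $c$).** The guarantee in [1] is $\mathbb P(C)\ge\mathbb P(B_1)^{n-1}$, where $B_1$ is the event that the best arm wins its game against a randomly chosen other arm. Proposition 1 fails if $c$ must be certified in this way.

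Take $F_0$ with $n\ge24K+1$. If $c\le1/(100a\gamma)$, then Lemma 9, applied to two low arms, gives $\mathbb P(B_1)\le1-\delta/12$. Hence $\mathbb P(B_1)^{n-1}\le e^{-2K\delta}<1-K\delta$. A certified $c$ must therefore exceed $1/(100a\gamma)$. As $\gamma\to0$, its mean sample size tends to infinity by Lemma 1(b), while $N^*(F_0,\delta)$ stays bounded.

**Remark 2 (Dependent priors).** The logarithmic ratio for few arms relies on independence. Let $n=2$ and $x=\sqrt{\delta/L}$. Let the means, in random order, be $\{0,x\}$ with probability $6K\delta$ and $\{0,1\}$ otherwise.

With $O(L)$ samples one can tell the two cases apart and solve the second, with error at most $\delta/2$. A further $O(x^{-2})$ samples solve the first with conditional error $1/(12K)$. So $N^*\lesssim L+\delta/x^2\lesssim L$. However, (7) gives $N_{\rm VT}\gtrsim1/x$, and the ratio is $\gtrsim(\delta L)^{-1/2}$.

**Remark 3 (Bernoulli case).** No bound over all priors is possible for Bernoulli arms. Neither VT nor the play the winner rule of [1] can stop before some arm has a success. Both therefore have $\mathbb E[N]\ge\mathbb E[1/\max_ip_i]$, where the $p_i$ are the success probabilities. Under a $\mathrm{Beta}(s,t)$ prior, $\mathbb P(\max_ip_i\le y)$ has order $y^{ns}$ as $y\to0$. So the mean sample size is infinite whenever $ns\le1$. This includes two arms with the Jeffreys prior.

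## 5. Equal Error Probabilities

We now show that the condition $K>1$ is necessary. The example builds on a classical fact [15]: at a tie, a very accurate sequential probability ratio test is much slower than a fixed-sample test.

**Proposition 3.** *For every $n\ge2$ and $0<\delta<1/2$,*
$$\sup_F\frac{N_{\rm VT}(F,\delta)}{N^*(F,\delta)}=\infty.$$

*Proof.* In this proof constants may depend on $n$ and $\delta$. Give each arm an independent *level* in $\{1,\dots,k\}$ with distribution $w$. Let $m$ be the number of arms on the highest occupied level, and put $e(w)=1-\mathbb E[1/m]$.

Fix $k>n^2/\delta$. Then $e(w)<\delta$ for uniform $w$, while $e(w)=1-1/n>\delta$ for a point mass. Move along the segment from the uniform law toward a point mass, and stop just before $e$ first reaches $\delta$. This makes $\eta=\delta-e(w)>0$ arbitrarily small, with all entries of $w$ bounded away from zero.

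Let each mean be its level plus an independent uniform perturbation in $[0,\gamma]$, where $\gamma=\eta/\log(1/\eta)$. Call this prior $F$.

A fixed sample of size $O(\log(1/\eta))$ identifies all levels with probability at least $1-\eta$. Choosing at random within the highest level then has error at most $e(w)+\eta=\delta$. So $N^*(F,\delta)\lesssim\log(1/\eta)$.

We claim that every randomized VT rule with error at most $\delta$ has $\mathbb E[N]\gtrsim\log^2(1/\eta)$. We may assume that $\mathbb E[N]\le\log^2(1/\eta)$. Consider a second model in which observations are centered at the levels, and the perturbations only decide which arm counts as best. Apply (4) and Pinsker's inequality given the means, and then average. The error probabilities in the two models differ by at most $\gamma\sqrt{\mathbb E[N]}/2\le\eta$.

In the second model the recommendation is independent of the perturbations given the levels. Its error probability is therefore
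$$e(w)+\mathbb E\big[m^{-1}I\{\text{the recommended arm is below the highest level}\}\big].$$
The last expectation is thus at most $2\eta$.

With probability bounded away from zero, the first arm has level $2$ and all the others have level $1$. Suppose also that the second arm's observation exceeds the first arm's by more than $1$ in each of the first $\lfloor c\rfloor+1$ rounds. This has conditional probability at least $q^{c+1}$ for an absolute constant $q\in(0,1)$. The second arm then cannot be eliminated before the first, so the first arm is eliminated. It follows that $\mathbb E[q^{c+1}]\lesssim\eta$. Hence $c\gtrsim\log(1/\eta)$ with probability at least $1/2$.

Return to the original model. With probability bounded away from zero, all arms share a level, and then all gaps are at most $\gamma$. Lemma 1(b) gives $\mathbb E[N]\gtrsim\log^2(1/\eta)$, as claimed. Letting $\eta\to0$ completes the proof. ∎

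## 6. Conclusion

For Normal arms with an i.i.d. prior, the largest possible saving over a well-tuned VT rule has order $\rho(n,\delta)$, once VT is allowed any fixed proportional slack in its error probability. In the matching prior, the three terms come from the race between the two best arms, from rare ties among all arms, and from using one critical value for both near and distant arms. Without the slack, the saving is unbounded. We have not determined the sharp dependence of the constants on $K$ as $K\downarrow1$.

## Appendix: Proofs

*Proof of Lemma 2.* Divide time into blocks. A block that starts with $m\ge2$ alive arms lasts $2t$ rounds, where $t=\lceil32c^2/\log m\rceil$. Let $m'$ be the number alive at its end. We first show that, for an absolute constant $p>0$,
$$\mathbb E[m'(m'-1)]\le(1-p)\,m(m-1).\tag{9}$$
Two arms that are both alive have sums within $c$ of each other. If $m<400$, the final difference of each pair has variance $4t\ge21c^2$. The pair then survives with probability at most $1/2$, and (9) follows.

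Let $m\ge400$, and look at the sums at the midpoint of the block. Among arms alive then, say that $i$ *covers* $j$ if $S_i-S_j>\sqrt t$ and $|\mu_i-\mu_j|\le2c/t$. Call one of the original $\binom m2$ pairs *exceptional* in either of these cases:

- its sums differ by at most $\sqrt t$;
- one member covers the other, and the latter is covered by fewer than $\sqrt m$ arms.

Each pair is of the first kind with probability at most $1/\sqrt\pi<0.6$. At most $m^{3/2}\le0.11\binom m2$ pairs are of the second kind. So, in expectation, at least a quarter of the pairs are not exceptional.

Condition on the midpoint and take a pair that is not exceptional. It suffices to show that the pair loses a member with probability bounded away from zero. This is clear if a member is already eliminated. If both are alive and their means differ by more than $2c/t$, their final difference has mean greater than $c$ in absolute value. The pair then loses a member with probability at least $1/2$.

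In the remaining case, a member $j$ is covered by at least $\sqrt m$ arms. Embed the centered sums after the midpoint in independent Brownian motions $W_i$. By the reflection principle,
$$\mathbb P\big(W_j(s)\le\sqrt t/2\text{ for all }s\le t\big)>1/3.$$
For the same reason, the event
$$E_i=\{W_i(s)\ge4cs/t-\sqrt t/2\text{ for all }s\le t\}$$
has probability greater than $1/3$ when $W_i$ is given drift $4c/t$. The likelihood ratio for this drift has second moment $e^{16c^2/t}\le\sqrt m$ under the driftless law. By Cauchy–Schwarz, $\mathbb P(E_i)\ge1/(9\sqrt m)$.

So with probability at least $(1-e^{-1/9})/3$, the bound on $W_j$ holds and $E_i$ occurs for some $i$ covering $j$. In that case $S_i-S_j\ge2cs/t$ after $s$ further rounds, for every $s\le t$. Arm $i$ cannot be eliminated before arm $j$, and it ends at least $2c$ ahead. Hence $j$ is eliminated, which proves (9).

Let $m_r$ be the number alive after $r$ blocks. Since $\sqrt m/\log m\lesssim\sqrt n/\log n$ for $2\le m\le n$, the next block costs
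$$\lesssim\sqrt{nm_r}\,(1+c^2/\log n)\,I\{m_r\ge2\}.$$
By (9) and Jensen's inequality,
$$\mathbb E\big[\sqrt{m_r}\,I\{m_r\ge2\}\big]\le\big(2\,\mathbb E[m_r(m_r-1)]\big)^{1/4}\le2^{1/4}\sqrt n\,(1-p)^{r/4}.$$
Summing over $r$ proves the lemma. ∎

*Proof of Lemma 3.* Put $u_i=e^{c\mu_i}$. Assign the indices $1,\dots,n$ of the means to the physical arms by a uniformly random permutation. This does not change $\mathbb P(C)$; a similar device is used in [16]. When several arms are eliminated in one round, remove them one at a time, lowest sum first. Reveal the index of each arm as it is removed. By Lemma 2, all $n-1$ removals occur almost surely.

Let $A$ be the set of unrevealed indices and $U=\sum_{i\in A}u_i$. We show that $Z=I\{1\in A\}\,u_1/U$ is a submartingale over the removals. This suffices, because $Z$ starts at the stated bound and ends at $I\{C\}$.

Condition on the history just before an index is revealed, with $1\in A$. All arms present have been sampled equally often. Let $x_r\ge0$ be the lead of physical arm $r$ over the arm being removed. An assignment $\sigma$ of the indices in $A$ has conditional probability proportional to $\exp(\sum_r\mu_{\sigma(r)}x_r)$.

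The leader has $x_r=c+z$ for some $z>0$. Put $b_l=e^{z\mu_l}$, which is nonincreasing in $l$. The probability that the removed arm has index $j$ has the form
$$\pi_j=\sum_{l\in A\setminus\{j\}}u_l\,b_l\,g_{jl}.$$
Here $g_{jl}$ is the total weight of the assignments of $A\setminus\{j,l\}$ to the other arms, divided by a common normalizer. It is symmetric in $j$ and $l$. Because every $x_r\ge0$, it is nondecreasing in each index.

All sums below are over $A$. Let $\bar b=\sum_{l\ne1}u_lb_l/\sum_{l\ne1}u_l$. For $j\ne1$,
$$\sum_{l\ne j}u_l(b_l-\bar b)=u_1(b_1-\bar b)-u_j(b_j-\bar b)\ge0,$$
and so $\pi_j\ge g_{1j}\,\bar b\,(U-u_j)$. The sequences $g_{1j}$ and $b_j$ are oppositely ordered, so Chebyshev's sum inequality gives
$$\sum_{j\ne1}\frac{\pi_ju_j}{U-u_j}\ge\bar b\sum_{j\ne1}u_jg_{1j}\ge\sum_{j\ne1}u_jb_jg_{1j}=\pi_1.$$
The conditional mean of the next value of $Z$ is therefore
$$\sum_{j\ne1}\frac{\pi_ju_1}{U-u_j}=\frac{u_1}U\Big(1-\pi_1+\sum_{j\ne1}\frac{\pi_ju_j}{U-u_j}\Big)\ge\frac{u_1}U.\qquad∎$$
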